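# Topological Generalization of Neural Operators from a Surgery Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators trained on bodies of one topology are routinely applied to bodies of another. We determine when their error transfers. For networks with polynomial activations, the error on any smooth body is exactly a signed combination of the errors on finitely many bodies of any prescribed topology with the same Euler characteristic. The coefficients have absolute sum at most $1+\varepsilon$ and do not depend on the weights, the width, or the number of Fourier modes. The target may be a singular kernel integral, the Neumann-to-Dirichlet map, or a boundary map of a nonlinear equation. We characterize the sets of training topologies that determine a given test geometry, and find that the Euler characteristic is the only obstruction. For GELU networks that use positions and normals, we prove an almost linear transfer inequality from balls to every topology. Finally, we construct an estimator that is trained only on topological balls, is not told the equation, and converges at any prescribed algebraic rate to the exterior Neumann-to-Dirichlet map on bodies with any number of components and handles.

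## 1. Introduction

This paper concerns surrogates $\mathcal G_\theta$ for operators

$$\mathcal G^\dagger:(f,\partial\Omega)\mapsto u,$$

where $f$ and $u$ are functions on the boundary of a variable body $\Omega\subset\mathbb R^d$. Han, Huang, Wang, Zhang, and Zhou [1] introduced the multiscale point cloud neural operator (M-PCNO) for this task. They trained it on single closed curves and found it accurate on pairs of curves. Their theorem shows that, for a linear kernel integral, there *exists* a multiscale representation that is accurate on all admissible geometries. It does not say that a model fitted on one topology is accurate on another, and their Neumann-to-Dirichlet experiments show a substantial gap between the two errors. We ask which training topologies control the test error for *every* choice of weights.

A planar example shows the mechanism. Let $\Omega$ be an annulus lying next to a disc. Draw $N$ parallel bridges between them, and mark a cut across the annulus just before the foot of each bridge. For $J\subset\{1,\dots,N\}$, form $\Omega_J$ by making the bridges and cuts indexed by $J$. If $J\neq\emptyset$, the annulus falls into $|J|$ arcs, each attached to the disc by exactly one bridge. Thus $\Omega_J$ is a topological disc. A quantity $F$ defined by fewer than $N$ boundary integrations has vanishing $N$th difference, so

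$$F(\Omega)=\sum_{J\ne\emptyset}(-1)^{|J|+1}F(\Omega_J).\tag{1.1}$$

We show that such formulas connect any two topologies with the same Euler characteristic, in every dimension.

Solution operators do not have this form, since they involve the inverse of an integral operator. Their graphs, however, can be parametrized by layer potentials, which do. This lets us apply (1.1) to the error against the exact solution, without assuming that any network represents that solution.

### 1.1. Contributions

1. We prove an exact error identity between topologies, with transfer constant $1+\varepsilon$, and a necessary and sufficient condition on the training topologies (Theorem 2.2).
2. For GELU networks with bounded weights, we prove a transfer inequality with any exponent below one, uniformly in the width and the number of modes (Theorem 3.1).
3. We give a learning procedure that uses only topological balls and converges to the solution operator on unseen topologies (Theorem 4.1).

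### 1.2. Preliminaries and Literature Review

#### 1.2.1. Neural Operators on Unseen Geometries

Harbrecht and Schwab [2] prove expression rates on families of diffeomorphic domains. Ling, Ying, and Zhou [3] analyze Dirichlet-to-Neumann surrogates on parametrized curves. Topology is fixed in both settings. Boundary-only methods such as [4, 5] build a known fundamental solution into the model. Active selection of training geometries is studied in [6], with a heuristic worst-case bound.

Chen et al. [7] isolate topology as a source of distribution shift and measure its effect on six architectures. We know of no earlier theorem that bounds the error of a general trained network on one topology by its error on another. Transfer inequalities for low-degree polynomials between probability distributions appear in [8].

#### 1.2.2. Classical Finite-Order and Extrapolation Methods

Minsky and Papert [9] proved that the topologically invariant predicates of finite order on planar figures are functions of the Euler number. This is the closest antecedent of our classification. The errors considered here are not topological invariants, and we need to recover their values stably. Disjoint modifications whose nonempty subsets all trivialize an object come from the theory of $n$-trivial knots of Ohyama and Gusarov [10, 11].

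We also use symmetrization [9], the Ehlich–Zeller argument [12], and analytic extrapolation as in [13]. The estimator in Section 4 adapts the Christoffel–Darboux method of Marx et al. [14] to operators. Its analysis uses kernel regularization with vanishing moments, as in Beale [15].

### 1.3. Organization

Section 2 states the error identity and the classification. Section 3 treats GELU networks, and Section 4 gives the learning procedure. Section 5 discusses limitations. The three theorems are proved in Appendices A–C.

## 2. Transfer of Errors Between Topologies

Let $d\ge2$ and let $B\subset\mathbb R^d$ be bounded, open, and connected, for example a box. A *shape* is a compact smooth $d$-dimensional submanifold of $B$ with boundary. It may be disconnected. Its *type* is its diffeomorphism class, and a *ball* is a shape of the type of the closed unit ball. Euclidean balls are called *round*. Test shapes and types are always nonempty.

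We write $n_x$ for the outward normal and $\chi$ for the Euler characteristic of the solid. For $d=3$, this is the number of components, minus the number of tunnels, plus the number of cavities.

A *compact family* is a finite union of sets $\{\Phi(\Omega_a)\}$. Here $\Omega_a$ is a fixed shape, and $\Phi$ ranges over a $C^\infty$-compact set of diffeomorphisms supported in a fixed compact subset of $B$. Such a family may be infinite-dimensional and may contain any finite list of types.

### 2.1. Fields of Finite Degree

A *surgery system* on $\Omega$ consists of disjoint compact sets $E_1,\dots,E_N\subset B$ and shapes $\Omega_j$ that agree with $\Omega$ outside $E_j$. For $J\subset\{1,\dots,N\}$, let $\Omega_J$ be the shape that agrees with $\Omega_j$ on $E_j$ for each $j\in J$, and with $\Omega$ elsewhere.

A *field* $g$ assigns to each shape $X$ a bounded measurable function $g_X$ on $\partial X$, possibly vector- or complex-valued. We extend $g_X$ by zero to $B$. The field has *degree at most $m$* if, for every surgery system on every shape $\Omega$ and every $x\in\partial\Omega\setminus\bigcup_jE_j$, the map

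$$J\mapsto g_{\Omega_J}(x)$$

is a polynomial of degree at most $m$ in the variables $t_j=\mathbf 1_{j\in J}$.

**Lemma 2.1.** *A field whose value at $x$ depends only on $x$ and on the germ of the shape at $x$ has degree zero. If $g$ has degree at most $m$, then $J\mapsto g_{\Omega_J}(x)$ has degree at most $m+1$ for every $x\in B$. Moreover, whenever the following operations are defined:*

- *linear combinations and tangential derivatives do not increase the degree;*
- *degrees add under pointwise products;*
- *the integral $\int_{\partial X}\kappa(x,n_x;y,n_y)g_X(y)\,dS_y$, possibly a principal value, increases the degree by at most one.*

*Proof.* The first claim is immediate. For the second, only the case $x\in E_j$ needs an argument. Once $t_j$ is fixed, the other surgeries form a system that avoids $x$. The value is therefore $(1-t_j)P_0+t_jP_1$, with $P_0,P_1$ of degree at most $m$.

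Near a point outside all the $E_j$, the surfaces $\partial\Omega_J$ coincide. This gives the rules for sums, derivatives, and products. For the integral, the zero extension of the integrand has degree at most $m+1$ at each $y$. Integrate it over $\bigcup_J\partial\Omega_J$ against Hausdorff measure. Polynomials of bounded degree are preserved by integration and by limits. ∎

We call a network *polynomial* if it is composed of these operations and degree-zero fields. An M-PCNO is polynomial once GELU and the SoftSign acting on feature gradients are replaced by polynomials. Its gate on normals and curvatures has degree zero and may be kept. The degree of the output is bounded in terms of the depth, the activation degrees, and the degree of the input. It does not depend on the width, the weights, or the kernels.

A *solution family* is a pair of fields $(f,u)$ such that $u_X=\mathcal G^\dagger(f_X,\partial X)$ whenever the problem is well posed on $X$. The following families have finite degree.

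**(E1) Kernel integrals.** Take $f_X=\eta|_{\partial X}$ for a fixed smooth function $\eta$ on $B$, and let $u_X$ be its integral against the kernel.

**(E2) The exterior Neumann problem.** Let $\mathcal S,\mathcal K,\mathcal K'$ be the Laplace single layer, double layer, and adjoint double layer operators. For $d\ge3$, take

$$f_X=(-\tfrac12+\mathcal K'_X)\eta,\qquad u_X=\mathcal S_X\eta .\tag{2.1}$$

If $\Omega$ has connected complement, then $-\frac12+\mathcal K'_\Omega$ is invertible [16, Ch. 3]. Every smooth input on $\partial\Omega$ therefore belongs to such a family. For $d=2$ and inputs of mean zero, replace $\eta$ by $|\partial X|\eta-\int_{\partial X}\eta\,dS$.

**(E3) Nonlinear equations.** Let $U$ be a smooth solution in $B$ of any differential equation. Let $f_X$ and $u_X$ be local traces of $U$, such as velocity and pressure. This family has degree zero. Since $B$ may be any connected neighborhood of $\Omega$, it covers solutions on connected shapes that extend slightly past the boundary. Remark 2.5 treats exterior problems.

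In each case the *error field* of a polynomial network,

$$e_X=\mathcal G_\theta(f_X,\partial X)-u_X,\tag{2.2}$$

has degree at most some $m$ that is independent of $\theta$.

### 2.2. The Error Identity

**Theorem 2.2.** *Fix $m\ge0$. The following statements hold.*

**(P1) Exact transfer.** *Let $\Omega$ be a shape, let $T$ be a type with $\chi(T)=\chi(\Omega)$, and let $\varepsilon>0$. There are finitely many shapes $X_i$ of type $T$ and real numbers $c_i$, with $\sum_ic_i=1$ and $\sum_i|c_i|\le1+\varepsilon$, such that every field $e$ of degree at most $m$ satisfies*

$$e_\Omega=\sum_ic_i\,e_{X_i}\quad\text{on }B.\tag{2.3}$$

*In particular, for $1\le r\le\infty$,*

$$\|e_\Omega\|_{L^r(\partial\Omega)}\le(1+\varepsilon)\max_i\|e_{X_i}\|_{L^r(\partial X_i)} .$$

*Alternatively, (2.3) holds with $c_i=\pm1$ and fewer than $2^{(m+2)(d+1)}$ terms. For any diffeomorphism $\Phi$ of $B$, the same coefficients serve for $\Phi(\Omega)$ and $\Phi(X_i)$.*

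**(P2) Classification.** *For a shape $\Omega$ and a nonempty set $\mathcal T$ of types, the following are equivalent:*

- *(i) Every field of degree at most $m$ that vanishes on all shapes with type in $\mathcal T$ vanishes on $\Omega$.*
- *(ii) One finite identity (2.3), with the types of the $X_i$ in $\mathcal T$, holds on $\partial\Omega$ for all such fields.*
- *(iii) Either $\chi(\Omega)\in\chi(\mathcal T)$, or $\chi(\mathcal T)$ has at least $m+1$ elements.*

**(P3) Transfer across Euler characteristics.** *Let $\mathcal F$ be a compact family. There are an open round ball $O\Subset B$ whose closure meets no member of $\mathcal F$, a compact family $\mathcal B$ of balls, and a constant $C$ with the following property. Let $\Omega\in\mathcal F$ and let $e$ have degree at most $m$. Suppose that, for each $x\in\partial\Omega$ and all shapes $Y\subset O$,*

$$e_{\Omega\sqcup Y}(x)=e_\Omega(x)+\int_{\partial Y}\phi_x(y,n_y)\,dS_y,\tag{2.4}$$

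*where $\phi_x(y,n)$ is a polynomial of degree at most two in $n$ with coefficients smooth in $y\in O$. Then*

$$\|e_\Omega\|_{L^2(\partial\Omega)}\le C\sup_{X\in\mathcal B}\|e_X\|_{L^2(\partial X)}.$$

The proof is given in Appendix A. Taking norms and expectations in (2.3) yields a statement about risks.

**Corollary 2.3.** *Let a random test instance consist of a solution family and a shape $\Phi(\Omega_a)$, where $a$ takes countably many values and $\chi(\Omega_a)=\chi(T)$. Form a training instance by keeping the solution family and replacing the shape by $\Phi(X_{a,i})$, with $i$ drawn with probability proportional to $|c_{a,i}|$. All training shapes have type $T$, and*

$$\mathbb E_{\rm test}\|e\|_{L^2}\le(1+\varepsilon)\,\mathbb E_{\rm train}\|e\|_{L^2}$$

*simultaneously for all networks whose error fields have degree at most $m$.*

**Remark 2.4 (The obstruction).** Balls control every shape with $\chi=1$, however knotted or disconnected. An example is a solid with three tunnels and three cavities, the mixed test topology of [7].

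The restriction on $\chi$ is realized within the architecture. The degree of the Gauss map of $\partial X$ is $\chi(X)$, so

$$\chi(X)=\frac1{|\mathbb S^{d-1}|}\int_{\partial X}\det\big(\nabla_{\partial X}n+nn^T\big)\,dS.\tag{2.5}$$

A polynomial M-PCNO can compute this integral from its gradient features and its zero Fourier mode. It can then add any multiple of $\chi-1$ to its output without changing its predictions on balls.

**Remark 2.5 (Exterior flows).** Let $B$ be a box, let $\Omega$ have connected complement and $\chi(\Omega)=1$, and let $K$ be $\Omega$ with a thin open collar removed. The balls in (P1) can be chosen to contain $K$; see the end of Appendix A. Thus (E3) also covers exterior solutions, including Navier–Stokes flows, that extend slightly into the body. The training inputs are the traces of that solution.

**Remark 2.6 (One curve versus two).** Consider the one-layer linear model of [1], with affine lifting and projection and a target of the form (E1). Extend the input so that $\eta=0$ on $O$. The error then has degree at most one and satisfies (2.4). By (P3), any convergence rate in the mode number that a trained model attains on the discs in $\mathcal B$ also holds on $\mathcal F$, whatever its topologies. The discs in $\mathcal B$ need not be star-shaped, unlike the training curves in [1].

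## 3. Networks with GELU Activation

For nonpolynomial activations, transfer can depend on the size of the weights. Consider the networks

$$g_{\ell+1}(x)=W'_\ell g_\ell(x)+\sigma\Big(W_\ell g_\ell(x)+b_\ell+\int_{\partial X}\kappa_\ell(x,n_x;y,n_y)\,g_\ell(y)\,dS_y\Big)\tag{3.1}$$

for $0\le\ell<L$, with $g_0(x)=\tilde f(x,n_x)$ and error $e_X(x)=W_Lg_L(x)-u(x,n_x)$. These include the M-PCNO without its tangential-derivative and gating branches, applied to data as in (E3).

**Theorem 3.1.** *Assume the following.*

**(A1) Activation.** *The function $\sigma$ is entire, as GELU is.*

**(A2) Bounds.** *The functions $\tilde f,u,\kappa_\ell$ are continuous for positions in $\overline B$ and unit normals. These functions, and all weights and biases, are bounded by $\Lambda$ in the maximum norm or its induced matrix norm.*

*Then for every shape $\Omega$ there is $\Pi=\Pi(\Omega,B)$ such that, for every $\vartheta\in(0,1)$,*

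$$\|e_\Omega\|_{L^\infty}\le C\,\Big(\sup\big\{\|e_X\|_{L^\infty}:X\text{ a ball},\ |\partial X|\le\Pi\big\}\Big)^{\vartheta}.$$

*The constant $C$ depends only on $\Omega,B,\sigma,L,\Lambda$, and $\vartheta$.*

The proof is given in Appendix B.

**Remark 3.2 (A bound on the weights is necessary).** Let $\Omega\subset\mathbb R^2$ consist of a disc and an annulus, both of outer radius one, centered at $(\pm3,0)$. Set

$$I_\pm=\int_{\partial X}(\pm y_1-1)_+\,dS,\qquad I_0=\int_{\partial X}(1-|y_1|)_+\,dS,$$

$$F=\big(1-I_0-(1-I_+)_+-(1-I_-)_+\big)_+ .$$

Then $F(\Omega)=1$. A connected curve has $I_+=0$, or $I_-=0$, or $I_0\ge1$, so $F$ vanishes on every disc. Since $\mathrm{GELU}(\lambda z)/\lambda\to z_+$ uniformly, two-layer networks (3.1) approximate $F$ uniformly. Hence (P1) fails for GELU networks with unrestricted weights, even though $\chi(\Omega)=1$.

## 4. Learning Solution Operators from Balls

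To turn transfer into convergence, the training error must tend to zero while the degree stays bounded. An explicit polynomial network needs increasing degree to invert an integral operator. We therefore learn the one-layer *equations* that the data satisfy, and solve them on the test geometry.

Let $d=3$ and $B=(0,\frac12)^3$. A *layer operator* has the form

$$\alpha g(x)+\int_{\partial X}\Big[\frac{a(r)}{r}+\frac{b_1(r)\,z\cdot n_x+b_2(r)\,z\cdot n_y}{r^3}\Big]g(y)\,dS_y,\qquad z=x-y,\ r=|z|,\tag{4.1}$$

where the constant $\alpha$ and the functions $a,b_1,b_2\in C^\infty[0,\infty)$ do not depend on $X$.

For a pair of functions $c=(u,f)$, define the scalar Fourier layer

$$\mathcal L_wc(x)=w_{\rm loc}\cdot c(x)+\sum_{\|k\|_\infty\le p}\int_{\partial X}e^{2\pi ik\cdot(x-y)}\,w_k\cdot\big[(1,n_x)\otimes(1,n_y)\otimes c(y)\big]\,dS_y .$$

It is linear in the weight vector $w\in\mathbb C^P$, where $P=O(p^3)$. The procedure has an integer parameter $q$ and an exponent $\beta>0$. We set $p=q^3$.

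**Training.** On balls $X_1,\dots,X_D$, observe the input-output pairs $c_{ik}$ with inputs $e^{2\pi ik\cdot x}$, $\|k\|_\infty\le q$. Define a Hilbert norm on weights by

$$\|w\|_*^2=\sum_{i,k}\|\mathcal L_wc_{ik}\|_{L^2(\partial X_i)}^2+q^{-\beta}|w|^2 .$$

Let $w^1,\dots,w^P$ be an orthonormal basis for this norm.

**Prediction.** Given $(f,\partial\Omega)$, return

$$\widehat u=\operatorname*{arg\,min}_{v\in L^2(\partial\Omega)}\mathcal E(v),\qquad \mathcal E(v)=\sum_{j=1}^P\|\mathcal L_{w^j}(v,f)\|^2_{L^2(\partial\Omega)}.\tag{4.2}$$

The Cauchy–Schwarz inequality gives

$$\|\mathcal L_w(v,f)\|^2_{L^2(\partial\Omega)}\le\|w\|_*^2\,\mathcal E(v)\quad\text{for all }w.\tag{4.3}$$

Choosing $w$ with $\mathcal L_w(v,f)=v$ shows that the quadratic functional $\mathcal E$ is coercive. Thus $\widehat u$ exists and is unique.

**Theorem 4.1.** *For every compact family $\mathcal F$ and every $q$, there are $D=O(q^{45})$ balls, depending only on $\mathcal F$ and $q$, with the following property. Let $\mathcal G^\dagger=\mathcal S\mathcal A^{-1}$, and assume:*

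**(A3) Integral formulation.** *$\mathcal S$ and $\mathcal A$ are layer operators, and there are layer operators $\widetilde{\mathcal S},\widetilde{\mathcal A}$ with $\widetilde{\mathcal A}\mathcal S=\widetilde{\mathcal S}\mathcal A$ on every shape.*

**(A4) Solvability.** *$\mathcal A$ and $\widetilde{\mathcal A}$ are invertible on $L^2$ for every ball and for the test shape $\Omega\in\mathcal F$.*

*Then, for every smooth $f$, every $\beta>0$, and all sufficiently large $q$,*

$$\|\widehat u-\mathcal G^\dagger(f,\partial\Omega)\|_{L^2(\partial\Omega)}\le C\,q^{(11-\beta)/2},$$

*with $C$ independent of $q$.*

The proof is given in Appendix C. The number of training pairs is $n=O(q^{48})$, so a large $\beta$ gives any prescribed algebraic rate in $n$. There is no condition on $\chi(\Omega)$.

**Remark 4.2 (Applicability of the assumptions).** For the exterior Neumann problem, take $\mathcal A=-\frac12+\mathcal K'$ and $\widetilde{\mathcal A}=-\frac12+\mathcal K$, and let $\widetilde{\mathcal S}=\mathcal S$ be the single layer operator. Then (A3) is Plemelj's identity $\mathcal K\mathcal S=\mathcal S\mathcal K'$, and (A4) holds whenever $\Omega$ has connected complement [16, 17]. This includes the surface potential of flow past any configuration of smooth bodies without cavities. Neither the choice of balls nor the estimator uses the four operators.

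## 5. Conclusion

For polynomial neural operators, the Euler characteristics of the training types decide exactly which test geometries they determine. When the characteristics match, the error transfers with a constant arbitrarily close to one. Balls alone suffice for one-layer models, for GELU networks of the form (3.1) with bounded weights, and for the estimator (4.2).

These results concern continuum operators and exact data. The training shapes contain slits and bridges, which become finer as $m$ grows or $\varepsilon$ decreases, and the exponents in Section 4 are far from practical. We prove no guarantee for star-shaped training sets or for deep networks with SoftSign gradient features.

## Appendix A. Proof of Theorem 2.2

Say that a shape $\Omega$ *reduces to* a class $\mathcal C$ if, for every $N$, it carries a surgery system of size $N$ with $\Omega_J\in\mathcal C$ for all $J\neq\emptyset$.

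**Proof of (P1).** Put $M=m+1$, and let $Q$ be a real polynomial of degree at most $M$ on the subsets of $\{1,\dots,N\}$. Its average $h(k)$ over the subsets of size $k$ is a polynomial of degree at most $M$ in $k$. Indeed, a product of $j$ distinct variables has average $\binom kj/\binom Nj$.

Every point of $[0,N]$ lies within distance one of $\{1,\dots,N\}$. Markov's inequality therefore gives

$$\max_{[0,N]}|h|\le\max_{k=1,\dots,N}|h(k)|+\frac{2M^2}{N}\max_{[0,N]}|h| .$$

For $N>2M^2$, the Hahn–Banach theorem yields numbers $a_k$, independent of $h$, with $h(0)=\sum_{k=1}^Na_kh(k)$ and $\sum|a_k|\le(1-2M^2/N)^{-1}$. Setting $c_J=a_{|J|}/\binom N{|J|}$, we obtain

$$Q(\emptyset)=\sum_{J\neq\emptyset}c_JQ(J),\qquad\sum_Jc_J=1,\qquad\sum_J|c_J|\le(1-2M^2/N)^{-1}.\tag{A.1}$$

For $N=M+1$, the same identity holds with $c_J=(-1)^{|J|+1}$.

By Lemma 2.1, these identities apply to $Q(J)=e_{\Omega_J}(x)$ at every $x\in B$. By Lemma A.1 below, $d+1$ successive reductions lead from $\Omega$ to shapes of type $T$. Apply (A.1) at each reduction, with $N$ so large that $(1-2M^2/N)^{-(d+1)}\le1+\varepsilon$. This proves (2.3).

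The choice $N=m+2$ instead gives $(2^{m+2}-1)^{d+1}$ terms with coefficients $\pm1$. Diffeomorphisms carry surgery systems to surgery systems, which proves the last assertion.

**Proof of (P2).** Clearly (ii) implies (i). Suppose that (iii) fails. By (2.5) and Lemma 2.1, the field

$$e_X\equiv\prod_{k\in\chi(\mathcal T)}(\chi(X)-k)$$

has degree at most $m$. It vanishes on the training types but not on $\Omega$, so (i) fails.

Now assume (iii). If $\chi(\Omega)\in\chi(\mathcal T)$, use (P1). Otherwise choose distinct $\chi_0,\dots,\chi_m\in\chi(\mathcal T)$ and put $k_i=\chi_i-\chi(\Omega)$. Take $N\ge m+\max_i|k_i|$. Consider $2N$ surgeries supported in disjoint round balls in $B\setminus\Omega$. Half of them insert a ball, and half insert a shape with $\chi=-1$.

For $x\in\partial\Omega$, let $H(a,b)$ be the average of $e_{\Omega_J}(x)$ over the sets $J$ with $a$ insertions of the first kind and $b$ of the second. Since $x$ avoids the supports, $H$ is a polynomial of total degree at most $m$. Each line $a-b=k_i$ contains at least $m+1$ points of $\{0,\dots,N\}^2$. A polynomial of degree at most $m$ that vanishes at all these points vanishes on $m+1$ parallel lines, and hence is zero.

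It follows that $e_\Omega(x)=H(0,0)$ is a fixed linear combination of the values of $H$ at these points. Each shape involved has Euler characteristic $\chi_i$ for some $i$. Applying (P1) to each one proves (ii).

**Proof of (P3).** Choose $O$ so that $\overline O$ avoids the reference shapes $\Omega_a$ and the common support of the diffeomorphisms defining $\mathcal F$. For each $a$, apply Lemma A.2 to a nonempty shape with Euler characteristic $1-\chi(\Omega_a)$, and call the resulting measure $\omega_a$. For $\Omega=\Phi(\Omega_a)$, integrating (2.4) gives

$$e_\Omega(x)=\int e_{\Omega\sqcup Y}(x)\,d\omega_a(Y),\qquad x\in\partial\Omega .$$

The shapes $\Omega\sqcup Y$ have $\chi=1$ and form a compact family. Apply (P1), with $\varepsilon=1$ and $T$ the ball, to its finitely many reference shapes. Transporting the resulting balls by the diffeomorphisms of that family gives a compact family $\mathcal B$. Minkowski's inequality proves the claim with $C=2\max_a\|\omega_a\|_{\rm TV}$. ∎

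It remains to prove the two lemmas. A *pretzel* is a ball with two 1-handles, embedded in the standard way. In the plane it is a disc with two holes, and each handle is a piece of wall between a hole and the outside. A pretzel has $\chi=-1$, so disjoint unions of balls and pretzels realize every Euler characteristic. Corners created by surgeries are rounded within their supports.

Fix the type $T$. Let $\mathcal C_d$ be the class of shapes with $\chi=\chi(T)$, and let $\mathcal C_{-1}$ be the class of shapes of type $T$. For $0\le k\le d-1$, let $\mathcal C_k$ consist of the shapes $T'\sqcup R$ with the following properties:

- $T'$ has type $T$ and lies inside a closed round ball in $B$ that is disjoint from $R$.
- $\chi(R)=0$.
- If $k\ge1$, then $R$ has a handle decomposition with all indices at most $k$.
- If $k=0$, then $R$ is a disjoint union of balls and pretzels. Each pretzel lies inside its own round ball in $B$, disjoint from the other components and the other enclosing balls.

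**Lemma A.1.** *For $0\le k\le d$, every shape in $\mathcal C_k$ reduces to $\mathcal C_{k-1}$.*

*Proof.* **Case $k=d$.** Each surgery inserts a small copy of $T$ and a small shape with Euler characteristic $-\chi(T)$. All insertions are made in disjoint round balls outside the given shape. For $J\ne\emptyset$, designate one inserted copy as $T'$. The remainder $R$ has $\chi(R)=0$. Every component of $R$ has nonempty boundary, so $R$ has a handle decomposition without $d$-handles [18, Theorem 8.1, applied to the reversed cobordism].

**Case $1\le k\le d-1$.** We may assume that the $k$-handles of $R$ are disjoint and attached last [18, Theorem 4.8]. Suppose there are $h$ of them, each a copy of $D^k\times D^{d-k}$. Choose disjoint closed discs $\Delta_1,\dots,\Delta_N\subset\operatorname{int}D^k$. Surgery $j$ deletes $(\operatorname{int}\Delta_j)\times D^{d-k}$ from every $k$-handle.

The complement in $D^k$ of $r\ge1$ such discs is a collar of $\partial D^k$ with $r-1$ handles of index $k-1$ attached. Hence, when $|J|=r\ge1$, each $k$-handle is replaced by $r-1$ handles of index $k-1$. This changes $\chi$ by $(-1)^{k-1}hr$.

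To cancel the change, let each surgery also insert $h$ balls if $k$ is even, or $h$ pretzels if $k$ is odd. Place them in small round balls away from everything else. The resulting shape lies in $\mathcal C_{k-1}$.

**Case $k=0$.** Since $\chi(R)=0$, the shape $R$ has $b$ balls and $b$ pretzels for some $b$. If $b=0$, use trivial surgeries. Otherwise list the bodies as $Y_1,\dots,Y_{2b+1}$, with the pretzels first and $T'$ last. List the handles of the pretzels as $H_1,\dots,H_{2b}$, with $H_i\subset Y_{\lceil i/2\rceil}$. The pairs $(\lceil i/2\rceil,\,i+1)$ are the edges of a tree on the bodies.

Choose disjoint arcs $\gamma_i\subset B$ that meet the shape only at their endpoints, and transversally. The arc $\gamma_i$ runs from the outer side of $H_i$ to a point of $\partial Y_{i+1}$ on none of the listed handles. Inside the enclosing round balls, such arcs are evident. Outside them, choose the arcs one at a time. This is possible also for $d=2$, because disjoint balls joined by a forest of arcs have connected complement in $B$.

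Write $H_i=D^1\times D^{d-1}$. Take $N$ disjoint parallel copies of $\gamma_i$ whose feet lie at levels $s_1<\dots<s_N$ of $D^1$, and thicken them to thin bridges. For every $i$, surgery $j$ attaches the $j$th bridge and deletes a thin slab of $H_i$ just below its foot, above all earlier feet. The supports of different surgeries are disjoint.

Let $J\neq\emptyset$. Each $H_i$ falls into the following pieces:

- a lower stub with no bridge;
- $|J|-1$ balls with exactly one bridge each;
- an upper stub with exactly one bridge.

A ball attached by a single bridge is a cancelling pair of handles and does not affect the type. Discard these pairs. A pretzel with both handles cut is a ball. What remains is $T'$ and $2b$ balls, joined by one bridge along each edge of the tree. Root the tree at $T'$ and cancel leaves repeatedly. The shape has type $T$. ∎

**Lemma A.2.** *Let $O$ be an open round ball and $Z$ a nonempty shape. There is a compact family of shapes in $O$ of the type of $Z$, defined by diffeomorphisms supported in $O$, and a finite signed measure $\omega$ of total mass one on this family, such that*

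$$\int\!\!\int_{\partial Y}\phi(y,n_y)\,dS_y\,d\omega(Y)=0$$

*for every $\phi$ that is smooth in $y$ and a polynomial of degree at most two in $n$.*

*Proof.* Center $O$ at the origin. To a shape $Y$, associate the measures $\nu^1_Y=\mathbf 1_Y\,dy$ and $\nu_Y^2,\dots,\nu^k_Y$, where the latter enumerate $n_in_j\,dS|_{\partial Y}$ for $i\le j$. Since $|n|=1$, the constant term of $\phi$ can be absorbed into its quadratic term. The linear term gives a volume integral by the divergence theorem. It therefore suffices to arrange that $\int\nu_Y^a\,d\omega(Y)=0$ for all $a$.

Let $m^a(Y)$ be the total mass of $\nu_Y^a$, and put $m^0=1$. We claim that these functions are linearly independent on the invertible linear images of $Z$. Dilations separate the homogeneities $0$, $d$, and $d-1$. Suppose then that $\int_{\partial Y}n^TAn\,dS=0$ for all such images $Y$, with $A$ symmetric. Flattening $Z$ in a unit direction $v$ gives, in the limit,

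$$v^TAv\int_{\partial Z}|n\cdot v|\,dS=0 .$$

Hence $A=0$, which proves the claim.

Choose linear images $Y_0,\dots,Y_k$ for which $M=(m^a(Y_i))_{a,i=0}^k$ is invertible. A common dilation makes them as small as we wish. Regard $(\nu^a_{Y_i})$ as a $k\times(k+1)$ matrix over the commutative algebra of compactly supported measures under convolution. Let $\omega_i$ be its minor omitting column $i$, multiplied by $(-1)^i/\det M$.

Expanding a determinant with a repeated row gives $\sum_i\omega_i*\nu^a_{Y_i}=0$. Total mass is multiplicative under convolution, so $\sum_i\omega_i(\mathbb R^d)=1$. Let $\omega$ be the sum of the images of the $\omega_i$ under $v\mapsto Y_i+v$. For small $Y_i$, these translations are realized by diffeomorphisms $x\mapsto x+\psi(x)v$ with a fixed cutoff $\psi\in C_c^\infty(O)$. ∎

**Proof of Remark 2.5.** Invert about an interior point of $K$. The complement of $K$ in $\mathbb R^d\cup\{\infty\}$ becomes a bounded connected open set. The closed complement of $\Omega$ becomes a shape $\Omega'$ in that set. Its Euler characteristic is $\chi(\Omega)$ for odd $d$ and $2-\chi(\Omega)$ for even $d$, so it equals one.

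Apply Lemma A.1 to $\Omega'$ with $T$ the ball, choosing all supports to miss the image of $\infty$. Invert back and take closed complements. This gives surgery systems on compact bodies containing $K$. The final bodies are balls, because the closed complement of a smoothly embedded closed ball in the sphere is a ball. A diffeomorphism $\mathbb R^d\to B$ that fixes $\Omega$ pointwise brings the construction into the box. ∎

## Appendix B. Proof of Theorem 3.1

Let $\mu_X$ be the image of surface measure on $\partial X$ under $x\mapsto(x,n_x)$. Replace the integral in (3.1) by integration against an arbitrary complex measure $\mu$ on $\overline B\times\mathbb S^{d-1}$. This defines a continuous error function $e[\mu]$, with $e_X(x)=e[\mu_X](x,n_x)$.

If positive measures $\mu_j$ converge weakly to $\mu$, then $e[\mu_j]\to e[\mu]$ uniformly. This follows by induction over the layers, since the kernels are uniformly continuous.

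Let $\nu$ be the measure from Lemma B.1, and set $\Pi=|\partial\Omega|+2\|\nu\|+1$. Let $\delta$ denote the supremum in the theorem. Fix $x\in\partial\Omega$ and one output coordinate, and define

$$h(t)=e[\mu_\Omega+t\nu](x,n_x),\qquad t\in\mathbb C .$$

For $t\in[1,2]$, there are balls with $\mu_{X_j}\to\mu_\Omega+t\nu$, and eventually $|\partial X_j|\le\Pi$. The point $(x,n_x)$ lies in the support of the limit, so it is a limit of points in the supports of the $\mu_{X_j}$. Hence $|h|\le\delta$ on $[1,2]$.

The function $h$ is entire. Suppose that $|t|\le R$ and $\|g_\ell\|_\infty\le M_\ell$, where $R\geq1$ and $M_0=\Lambda$. Then

$$\|g_{\ell+1}\|_\infty\le\Lambda M_\ell+\max\big\{|\sigma(z)|:|z|\le\Lambda(1+M_\ell+R\Pi M_\ell)\big\}.$$

Thus $|h(t)|\le M(R)$ for $|t|\le R$, with $M(R)$ independent of the width and of the particular kernels.

Substitute $t=\frac32+\frac14(\zeta+\zeta^{-1})$. The unit circle maps onto $[1,2]$, and $t=0$ corresponds to a point with $|\zeta|=\rho:=3+\sqrt8$. For $R>\rho$, the circle $|\zeta|=R$ maps into $|t|\le R$. Hadamard's three-circle theorem with $R=\rho^{1/(1-\vartheta)}$ gives

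$$|h(0)|\le M(R)^{1-\vartheta}\,\delta^{\vartheta}.\qquad∎$$

**Lemma B.1.** *For every shape $\Omega$ there is a finite nonnegative measure $\nu$ such that, for every $t\ge1$, the measure $\mu_\Omega+t\nu$ is a weak limit of measures $\mu_{X_j}$ of balls in $B$.*

*Proof.* Triangulate $\Omega$ smoothly. Exhaust the standard simplex from inside by smooth convex bodies, and map these into each top-dimensional simplex. This gives disjoint balls. Their total boundary measure converges to $\mu_\Omega$ plus the interior faces, each counted with both normals.

Within each component of $\Omega$, join these balls along a spanning tree of the dual graph, using short bridges whose area tends to zero. Since $B$ is connected, the components can be joined along a tree by fixed disjoint arcs outside $\operatorname{int}\Omega$. Thicken these arcs to bridges whose radii tend to zero. Their limiting contribution is zero for $d\ge3$, and is the arcs counted with both normals for $d=2$.

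We obtain balls $X_j$ with $\mu_{X_j}\to\mu_\Omega+\nu$, where $\nu$ is invariant under $n\mapsto-n$.

For $t>1$, approximate $(t-1)\nu$ weakly by finite sums of measures $\alpha(\delta_{(y,n)}+\delta_{(y,-n)})$ with $(y,n)\in\operatorname{supp}\nu$. For large $j$, the point $y$ is close to $\partial X_j$. In a tiny round ball just outside $X_j$ and near $y$, place a stack of very flat ellipsoids normal to $n$, with total cross-sectional area $\alpha$. Join consecutive ellipsoids, and join the stack to $X_j$, by short bridges of negligible total area. The result is still a ball. A diagonal choice completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

Take $O$ and $\mathcal B$ from (P3) with $m=2$. All unmarked norms below are $L^2$ norms.

We use a standard fact: the integral part of (4.1) is a pseudodifferential operator of order $-1$ [17, Chs. 7–8]. Its norm from $H^s$ to $H^{s+1}$ is uniformly bounded on compact families. After pullback to a reference surface, it depends continuously on the shape in the $L^2$ operator norm. By (A4) and compactness, $\mathcal A^{-1}$ is uniformly bounded on $L^2$ over $\mathcal B$. Invertibility forces $\alpha\ne0$, so the gain of one derivative extends this bound to every $H^s$ with $s\in\mathbb N$. The same bounds then hold for $\mathcal G^\dagger$.

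**Step 1: Choice of the balls.** Consider the $O(q^9)$ moments

$$\int_{\partial X}e^{2\pi ik\cdot y}\,n_y^\gamma\,dS_y,\qquad\|k\|_\infty\le2p,\quad|\gamma|\le2 .$$

Let $\mathcal P$ be the space of functions on $\mathcal B$ given by real polynomials of degree at most five in their real and imaginary parts. Its dimension is $D=O(q^{45})$.

Choose $X_1,\dots,X_D\in\mathcal B$ to maximize the absolute determinant of the evaluation matrix of a basis of $\mathcal P$. By Cramer's rule, the associated Lagrange functions are bounded by one. Hence

$$\sup_{X\in\mathcal B}|Q(X)|\le\sum_{i=1}^D|Q(X_i)|\qquad\text{for all }Q\in\mathcal P.\tag{C.1}$$

**Step 2: The exact solution nearly satisfies the learned equations.** Let $u=\mathcal G^\dagger(f,\partial\Omega)$. We show that

$$\|\mathcal L_w(u,f)\|\le C\|w\|_*\quad\text{for all }w.\tag{C.2}$$

Extend the smooth density $\mathcal A^{-1}f$ to $\eta\in C_c^\infty(B\setminus\overline O)$. Write $\mathcal M=(\mathcal S,\mathcal A)$, and consider the field $e_X=\mathcal L_w\mathcal M\eta$. It has degree at most two, and $e_\Omega=\mathcal L_w(u,f)$.

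Adding a shape $Y\subset O$ to $\Omega$ leaves $\mathcal M\eta$ unchanged on $\partial\Omega$. On $\partial Y$, the function $\mathcal M\eta$ is an integral over $\partial\Omega$ alone, smooth in $y$ and affine in $n_y$. Thus (2.4) holds, and (P3) gives

$$\|\mathcal L_w(u,f)\|\le C\sup_{X\in\mathcal B}\|e_X\|.\tag{C.3}$$

Fix a large exponent $R$. Let $\eta_p$ be the Fourier truncation of $\eta$ on the unit torus. Let $\mathcal M^q$ be the approximation from Lemma C.1, with $s$ sufficiently large, and set $\tilde e_X=\mathcal L_w\mathcal M^q\eta_p$. Since $\|\mathcal L_w\|_{L^2\to L^2}\le Cq^{9/2}|w|$, we have

$$\|e_X-\tilde e_X\|\le Cq^{-R}|w|\quad\text{uniformly on }\mathcal B .$$

The function $\tilde e_X$ is a trigonometric polynomial of degree at most $p$ in each coordinate of $x$, and is affine in $n_x$. Its coefficients have degree at most two in the moments of Step 1. Therefore $X\mapsto\|\tilde e_X\|^2$ belongs to $\mathcal P$, and (C.1) yields

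$$\sup_{X\in\mathcal B}\|e_X\|^2\le C\sum_i\|e_{X_i}\|^2+CDq^{-2R}|w|^2.\tag{C.4}$$

On $\partial X_i$ we have $\mathcal M\eta=(\mathcal G^\dagger f_i,f_i)$, where $f_i=\mathcal A\eta$. For each order of differentiability, the $f_i$ have uniformly bounded periodic extensions. Truncate their Fourier series at $\|k\|_\infty\le q$, and use the $L^2$ bound on $\mathcal G^\dagger$. This gives coefficients $a_{ik}$ with

$$\Big\|\mathcal M\eta-\sum_ka_{ik}c_{ik}\Big\|\le Cq^{-R-9/2},\qquad\sum_k|a_{ik}|^2\le C .$$

Hence $\|e_{X_i}\|^2\le C\sum_k\|\mathcal L_wc_{ik}\|^2+Cq^{-2R}|w|^2$. Combining this with (C.3) and (C.4), and taking $2R\ge45+\beta$, proves (C.2). In particular,

$$\mathcal E(\widehat u)\le\mathcal E(u)\le CP\le Cq^9.\tag{C.5}$$

**Step 3: The learned equations determine the solution.** Apply Lemma C.1 on $\mathcal F\cup\mathcal B$, and define $w^\dagger$ by

$$\mathcal L_{w^\dagger}(v,g)=\widetilde{\mathcal A}^qv-\widetilde{\mathcal S}^qg .$$

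Then $|w^\dagger|\le Cq$. By (A3), every training pair satisfies $\widetilde{\mathcal A}v=\widetilde{\mathcal S}g$. Sobolev embedding gives $\|c_{ik}\|_{C^s}\le Cq^{s+2}$, so $\|\mathcal L_{w^\dagger}c_{ik}\|\le Cq^{2-s}$. There are $O(q^{48})$ pairs. For $s$ large, we obtain $\|w^\dagger\|_*^2\le Cq^{2-\beta}$.

Now apply (4.3) and (C.5) to both $\widehat u$ and $u$, and subtract:

$$\|\widetilde{\mathcal A}^q(\widehat u-u)\|\le2\|w^\dagger\|_*\,\mathcal E(u)^{1/2}\le Cq^{(11-\beta)/2}.$$

On $\partial\Omega$, the operators $\widetilde{\mathcal A}^q$ converge in norm to the invertible operator $\widetilde{\mathcal A}$. Their inverses are therefore uniformly bounded for large $q$, which proves the theorem. ∎

**Lemma C.1 (High-order splitting).** *Let $\mathcal R$ be a layer operator, let $s\ge1$ be an integer, and fix a compact family. For large $q$ there is a Fourier layer $\mathcal R^q$, with $p=q^3$ and weights of norm at most $Cq$, such that uniformly on the family*

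$$\|\mathcal R-\mathcal R^q\|_{L^2\to L^2}\le Cq^{-2},\qquad\|(\mathcal R-\mathcal R^q)g\|\le Cq^{-2s}\|g\|_{C^s}.$$

*Proof.* Keep the local term $\alpha g$, and put $\delta=q^{-2}$. Choose $\zeta\in C_c^\infty[0,\infty)$ equal to one near zero, with $\int_0^\infty\zeta(r)r^j\,dr=0$ for $0\le j<s$. Split the kernel using $\zeta(r/\delta)$ and $1-\zeta(r/\delta)$.

*Short-range part.* Parametrize the surface near $x$ by the distance $r=|x-y|$ and the tangent direction $\omega$. These coordinates are smooth on $[0,r_0]\times\mathbb S^1$, uniformly on the family. The area element is $r\,dr\,d\omega$ times a smooth function. Both $z\cdot n_x$ and $z\cdot n_y$ are $r^2$ times smooth functions.

The kernel is thus $O(1/r)$, and Schur's test bounds the operator norm of this part by $C\delta$. Its value at $x$ has the form

$$\iint\zeta(r/\delta)H(r,\omega)\,dr\,d\omega,\qquad\|H\|_{C^s}\le C\|g\|_{C^s}.$$

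Taylor expansion in $r$ and the moment conditions bound this by $C\delta^{s+1}\|g\|_{C^s}$.

*Long-range part.* This kernel is affine in $n_x$ and $n_y$, with coefficients that depend only on $z$. All relevant $z$ lie in a compact subset of $(-\frac12,\frac12)^3$. Multiply the coefficients by a fixed cutoff equal to one on that subset, and extend them periodically.

Their squared $L^2$ norms are $O(\delta^{-1})$, so Parseval's identity gives the bound on the weights. Their $C^t$ norms are $O(\delta^{-2-t})$. For $t>3$, truncating their Fourier series at $p$ causes a uniform error of order

$$p^{3-t}\delta^{-2-t}=q^{13-t}.$$

Taking $t=2s+13$ completes the proof. ∎
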